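# Scorecards and Cross-Checks as (Near-)Optimal Responses to Partial Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the imitation model of Zhang et al. (2022), an unqualified individual can pay a private cost to have its features drawn as if it were qualified. With many features, this cost is a sum of per-feature costs, yet the individual must imitate all features or none. We ask what the decision maker should do when any subset can be imitated. For independent features with monotone likelihood ratios and independent costs, we determine the largest achievable gap between true and false positive rates, up to a universal constant. It is attained, up to a constant, by a *cross-check* of two additive scorecards, which may favor failing both over failing only one. Monotone policies lose a logarithmic factor, which is tight, and linear policies can lose almost everything. We also give one explicit additive score that matches every achievable pair of error rates to within $O(\epsilon)$, and preserves equal opportunity exactly, once manipulation costs are multiplied by a factor depending only on $\epsilon$.

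## 1. Introduction

Admissions, hiring and lending decisions draw on many pieces of evidence, and each can be counterfeited separately. An applicant may buy an essay, sit the exam honestly, and borrow a reference.

Zhang et al. (2022) model such behavior as *imitation*: before its features are realized, an unqualified individual may pay to draw them from the distribution of the qualified. Their Appendix A treats many features by adding up the per-feature costs and reducing the features to the qualification profile $\gamma(x)=\Pr(Y=1\mid X=x)$. This reduction relies on imitation being all-or-nothing.

We let the individual pay for only some terms of that sum, so that it chooses among $2^d$ disguises. How much of the value of the features survives? Is any simple policy still close to optimal? Can such a policy also be fair? We obtain the following answers.

1. We formulate partial imitation as a pricing problem in which noise limits the available prices (Sec. 3), and construct two types of simple policies (Sec. 4).
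2. We compare them with the best of all randomized policies (Sec. 5).
   - We give a formula for the optimal value up to a universal constant, and show that cross-checks attain it (Thm. 5.1).
   - The worst-case price of monotonicity is logarithmic, both in the number of features and in the inverse of the optimal value (Thm. 5.2).
   - Policies based on $\gamma$, or on any linear score, can be nearly worthless when almost perfect classification is possible (Prop. 5.3).
3. We add fairness constraints (Sec. 6).
   - Cross-checks can satisfy them exactly (Cor. 6.1).
   - With a dimension-free increase in manipulation costs, one explicit score per group is nearly optimal for all utilities, with or without equal opportunity (Thm. 6.3).

## 2. Related Work

Strategic classification was formulated as a Stackelberg game by Hardt et al. (2016), and Braverman & Garg (2020) studied randomized classifiers in it. Kleinberg & Raghavan (2019) and Qiu & Shan (2025) consider multidimensional actions with deterministic effects. Xie et al. (2024) add improvement to the imitation model and, like Zhang et al. (2022), treat all features as imitated together. With a single signal, Penn & Patty (2025) show that rejecting an intermediate band can be optimal when cheaters produce intermediate signals. Our cross-check uses the same force, and we determine its worth in any dimension. Its product form resembles the agreement scores of Dasgupta & Ghosh (2013).

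Our analysis builds on multi-item pricing (Hart & Nisan, 2017; Li & Yao, 2013). Babaioff et al. (2014) prove that selling separately or as one bundle is approximately optimal, a theorem we use. Cheng et al. (2018) extend it to capped payments, which is essentially the noiseless version of our problem. In both, the seller sees what is bought. Hartline et al. (2023) obtain an analogous result for hidden effort on many tasks, using truncated sums and also an inflated budget. Their costs are known and their main results concern a special signal structure; they list private costs and richer signals as open directions for their model. We handle both, for a different objective. Saig et al. (2026) compare bundled with per-task contracts.

Without manipulation, our optimal value is the total variation distance between two product measures. Avital et al. (2026), and Smirnov (2026) for Bernoulli products, characterize it up to constants. Our first-order estimates are a version of their result. We additionally need to bound interactions uniformly over all disguises, for which we use the classical $L_1+L_2$ splitting (Johnson & Schechtman, 1989). Thm. 6.3 is a resource-augmentation result in the spirit of Bulow & Klemperer (1996), and its mixture likelihood ratios echo Huber (1965).

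## 3. Problem Formulation

Group $\mathcal G_s$ has population share $n_s$ and qualification rate $\alpha_s$. Policies are group-dependent, so we omit $s$ until Sec. 6. Feature $X_i\in\mathbb R$, $i\in[d]$, has law $Q_i$ for the qualified and $P_i$ for the unqualified. Imitating it costs $C_i\ge0$.

**Assumption 3.1.** Features are independent given qualification, and $L_i=dP_i/dQ_i$ exists and is non-increasing. The costs are independent and have densities.

We assume this throughout. Let $Q=\bigotimes_iQ_i$, $P=\bigotimes_iP_i$, and let $\tau=\mathrm{TV}(P,Q)$, which we take to be positive. We write $Qg=\int g\,dQ$, $z(T)=\sum_{i\in T}z_i$ for a vector $z$, and $a\wedge b=\min(a,b)$. The map $\mathrm{clip}$ truncates to $[0,1]$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

**Best response.** The decision maker publishes an acceptance probability $\pi:\mathbb R^d\to[0,1]$. The qualified gain nothing from imitation and do not manipulate. An unqualified individual sees its costs, keeps a set $T$ of features honest, and pays $C(T^c)$ to imitate the rest. Its features are then drawn from
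$$M_T=\bigotimes_{i\in T}P_i\otimes\bigotimes_{i\notin T}Q_i .$$
Call $r(T)=Q\pi-M_T\pi$ the *price of honesty* on $T$. The best response is almost surely unique:
$$T^*=\arg\min_T\ \big[r(T)+C(T^c)\big]. \tag{1}$$
For $i\notin T$, the *marginal price* is $\partial_ir(T)=r(T\cup\{i\})-r(T)$. Feature $i$ stays honest if $C_i$ exceeds all of its marginal prices, and is imitated if $C_i$ is below all of them.

**Optimal (fair) policy.** The true and false positive rates are $t=Q\pi$ and $f=\mathbb E[M_{T^*}\pi]$. Define
$$J(\pi)=t-f=\mathbb E\,r(T^*),\qquad J^*=\sup_\pi J(\pi).$$
Since $r(T)\le\mathrm{TV}(M_T,Q)\le\tau$, we have $J^*\le\tau$. With benefit $u_+$ per true positive and penalty $u_-$ per false positive, the utility from a group is
$$u_+\alpha t-u_-(1-\alpha)f=\big(u_+\alpha-u_-(1-\alpha)\big)t+u_-(1-\alpha)J(\pi). \tag{2}$$
Thus $J$ measures the gain over a lottery with the same true positive rate. Total utility weights the groups by $n_s$.

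A fairness constraint $\mathcal C$ requires $\mathcal P_s^{\mathcal C}\pi_s$ to be equal across groups. Here $\mathcal P_s^{\mathcal C}$ is the feature law of the qualified for equal opportunity (`EqOpt`), and of the whole group for demographic parity (`DP`).

**The pricing view.** By (1), the individual acts as a buyer with item values $C_i$, and $J$ is the seller's revenue. The seller cannot post arbitrary prices, because every price list must come from one bounded function of noisy features.

## 4. Two types of simple policies

**Definition 4.1.** Non-increasing functions $\phi_i:\mathbb R\to[-1,1]$ are *admissible* if $\sum_iQ_i\phi_i^2\le1$. Let $\mathcal K\subseteq[0,2]^d$ be the set of vectors $p$ with $p_i=P_i\phi_i-Q_i\phi_i$ for admissible $\phi_1,\dots,\phi_d$.

The set $\mathcal K$ is convex and is closed under decreasing coordinates toward zero. It is compact by Helly's selection theorem.

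**Scorecard.** A scorecard is a policy $\sigma(\sum_is_i(x_i))$ with $\sigma$ and all $s_i$ non-decreasing; infinite scores are allowed. Scorecards are *monotone*: raising a feature never hurts. For $p\in\mathcal K$, with corresponding functions $\phi_i$, let
$$\pi_p(x)=\mathrm{clip}\Big(\frac12-\frac1{12}\sum_i\big(\phi_i(x_i)-Q_i\phi_i\big)\Big).$$

**Lemma 4.2.** *Under $\pi_p$, we have $0\le\partial_ir(T)\le p_i/12$ and $r(T)\ge(1\wedge p(T))/24$. Moreover,*
$$J(\pi_p)\ge\tfrac1{72}\Big(1\wedge\sum_ip_i\Pr(C_i>p_i)\Big).$$

**Cross-check.** A cross-check runs two scorecards independently on disjoint sets of features. It then reads the acceptance probability from a $2\times2$ table indexed by their pass/fail outcomes. Every scorecard is a cross-check.

Let $I\subseteq[d]$ be such that the features outside $I$ have total variation distance $\tau'\ge\tau/2$. Let $\pi_2$ be the likelihood-ratio test on those features, a scorecard with $Q\pi_2-P\pi_2=\tau'$. Let $\pi_1$ be $\pi_p$ with the sum restricted to $I$. For $0<v\le\tau$, set
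$$\pi=\frac12+\frac14(\pi_1-Q\pi_1)(\pi_2-P\pi_2)+\frac{v}{192\,\tau'}(\pi_2-P\pi_2). \tag{3}$$

**Lemma 4.3.** *Policy (3) is a cross-check, and*
$$J(\pi)\ge\frac v{192}\Pr\Big(\sum_{i\in I}C_i\wedge\tau p_i>v\Big).$$

Among those who fail the second test, (3) penalizes passing the first. This makes partial disguises unattractive while keeping full honesty cheap.

## 5. Impact of partial imitation

**Impact on the optimal value.** For a random variable $V\ge0$, let $\mathrm{rev}(V)=\sup_{v>0}v\Pr(V>v)$. Write $W(p)=\sum_iC_i\wedge p_i$, and define
$$\mathrm{Sep}=\max_{p\in\mathcal K}\sum_ip_i\Pr(C_i>p_i),\qquad \mathrm{Bun}=\sup_{p\in\mathcal K}\mathrm{rev}\big(W(\tau p)\big).$$

**Theorem 5.1.** *For every number of features and all feature and cost distributions,*
$$J^*\asymp\min\{\tau,\ \mathrm{Sep}+\mathrm{Bun}\}.$$
*Some cross-check, either a policy $\pi_p$ or one of the form (3), has $J\gtrsim J^*$.*

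The term $\mathrm{Sep}$ prices honesty feature by feature, and $\mathrm{Bun}$ prices it as a package. The extra factor $\tau$ inside $\mathrm{Bun}$ has no counterpart in ordinary pricing. A package makes the price of one feature depend on whether others are honest. Detecting this is a second-order effect, so it pays for the noise a second time.

**Impact on monotone policies.** Institutions may be unwilling to penalize a better score. The next result gives the cost of that restriction.

**Theorem 5.2.** *Let $J^{\rm sc}$ and $J^{\rm mon}$ be the suprema of $J$ over scorecards and over all monotone policies.*

1. *In every instance, $J^*\lesssim J^{\rm sc}\cdot\min\{\log(2d),\ \log(2/J^*)\}$.*
2. *For every large $d$, there is an instance with i.i.d. Gaussian features and i.i.d. costs in which $J^*/J^{\rm mon}\gtrsim\log d\asymp\log(2/J^*)$.*

So when $J^*$ is bounded away from zero, one scorecard is within a constant of optimal. It cannot in general be a function of the qualification profile.

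**Proposition 5.3.** *For every large $d$, there is an instance with i.i.d. Gaussian features and i.i.d. costs in which $J^{\rm sc}\ge1-3/d$, while every policy depending only on $\gamma(x)$, or only on one linear score, has $J\lesssim d^{-1/2}\log^{3/2}d$.*

## 6. Impact of fairness interventions

**Fair cross-checks.** Adding a constant to a policy changes no prices, which lets us equalize rates across any number of groups.

**Corollary 6.1.** *Let $z\in(0,1)$, and let $\mathcal C$ be `EqOpt` or `DP`, measured before or after manipulation. There are cross-checks with $\mathcal P_s^{\mathcal C}\pi_s=z$ and $J_s(\pi_s)\gtrsim\min(z,1-z)\,J_s^*$ in every group. No individual spends more on manipulation than under the cross-checks of Thm. 5.1.*

**One score for all objectives.** A constant fraction of $J^*$ need not give a constant fraction of the utility (2). We next obtain an additive guarantee for both error rates. Fix $\epsilon\in(0,1/4]$ and put $\kappa=2\epsilon^{-1}\log(1/\epsilon)$. For $q_i\in[0,1]$, let
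$$\psi_i=(1-q_i+q_iL_i)^{-1/2},\qquad \Delta_i(q_i)=Q_i\psi_i-P_i\psi_i .$$

**Lemma 6.2.** *The equation $q_i=\Pr\big(\kappa C_i>\Delta_i(q_i)\big)$ has a unique solution, and $\Delta_i$ is finite there.*

Using these solutions, define the scorecards
$$\pi^\theta(x)=\mathrm{clip}\Big(\frac1\epsilon\Big(\sum_i\log\psi_i(x_i)-\theta\Big)\Big),\qquad\theta\in(-\infty,\infty].$$
This is naive Bayes with each feature trusted only with probability $q_i$, followed by a softened threshold.

**Theorem 6.3.** *Let $\rho=12\,\epsilon^{-2}\log(1/\epsilon)$. If any policy has rates $(t,f)$ under costs $C$, then under costs $\rho C$ some $\pi^\theta$ has rates*
$$t'=t\wedge(1-\epsilon),\qquad f'\le f+3\epsilon .$$
*Making this replacement in every group preserves `EqOpt` exactly and lowers total utility by at most $3\epsilon\max(u_+,u_-)$. Conversely, any such guarantee for monotone policies requires a multiplier $\rho\gtrsim\log(1/\epsilon)$.*

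The score is found by solving one scalar equation per feature. It does not depend on $\alpha_s$, $n_s$ or $u_\pm$, and imposing `EqOpt` changes only the thresholds.

## 7. Discussion

*Scope.* The constants in Sec. 5 are large, and we have not optimized them. Our proofs use independence of both features and costs.

*Remaining gaps.* Cor. 6.1 weakens as $z$ approaches 0 or 1. The best multiplier in Thm. 6.3 lies between the orders $\log(1/\epsilon)$ and $\epsilon^{-2}\log(1/\epsilon)$.

*Societal impact.* A cross-check can penalize an honest applicant for one lucky result. Thms. 5.2 and 6.3 bound what an institution gives up by forbidding this, and how much harder manipulation must be made to compensate.

## 8. Examples

Both instances have $Q_i=\mathcal N(0,1)$ and $P_i=\mathcal N(-\mu,1)$. They are analyzed in Appendix B.2.

**Many weak features.** Let $\mu=1/d$ and $\Pr(C_i>z)=1\wedge(d^{-3}/z)$. This is the equal-revenue law that Hart & Nisan (2017) use to separate bundling from separate sales. A cross-check achieves $J\gtrsim d^{-2}\log d$, while monotone policies achieve at most $7d^{-2}$.

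**A few hard features.** Let $\mu=4\sqrt{\log d}$. Each $C_i$ is uniform on $[1,2]$ with probability $(\log d)/d$, and uniform on $[0,d^{-2}]$ otherwise. Almost everyone has a few features too costly to imitate, but the decision maker does not know which. Linear scores average them away.

# Appendix

## A. Auxiliary results

**Theorem A.1** (Babaioff et al., 2014, Thms. 1 and 2). *Consider one additive buyer with independent values $V_1,\dots,V_n\ge0$. The expected revenue of any truthful, individually rational mechanism is at most $6\max\{\sum_i\mathrm{rev}(V_i),\ \mathrm{rev}(\sum_iV_i)\}$. It is also at most $(3+\log n)\sum_i\mathrm{rev}(V_i)$.*

**Lemma A.2.** *Fix a policy and $p\ge0$, and let $H=\{i:C_i>p_i\}$. Let $F\subseteq[d]$ satisfy $\partial_ir(T)\ge p_i$ for all $i\in F$ and $T\not\ni i$. Then*
$$J(\pi)\le\mathbb E\,r(H)+6\sum_{i\notin F}\mathrm{rev}(C_i\wedge p_i)+6\,\mathrm{rev}\Big(\sum_{i\notin F}C_i\wedge p_i\Big).$$

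*Proof.* Condition on $H$ and $(C_i)_{i\in H}$, and let $R=[d]\setminus(H\cup F)$. Features in $F\setminus H$ are almost surely imitated, so $T^*\subseteq H\cup R$. For $U\subseteq R$, put
$$\tilde r(U)=\min_{V\subseteq H}\big[r(U\cup V)+C(H\setminus V)\big].$$
Then $U^*=T^*\cap R$ maximizes $C(U)-\tilde r(U)$. Also $r(T^*)\le\tilde r(U^*)$ and $\min\tilde r\le\tilde r(\emptyset)\le r(H)$. Hence
$$r(T^*)\le r(H)+\big[\tilde r(U^*)-\min\tilde r\big].$$
The bracket is the buyer's payment when each bundle $U$ is offered at price $\tilde r(U)-\min\tilde r$. This mechanism is truthful, and it is individually rational because some bundle is free. Conditionally, the values $C_i$, $i\in R$, are independent, and each is stochastically dominated by the unconditioned $C_i\wedge p_i$. Apply Thm. A.1, use that $\mathrm{rev}$ respects stochastic dominance, and average. □

The next lemma is a variant of a tail bound of Cheng et al. (2018).

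**Lemma A.3.** *Let $W=\sum_iw_i$ with independent $w_i\in[0,2a]$. If $\Pr(W>a)\le1/2$, then $\mathbb EW\le6a$. In all cases,*
$$\sup_{0<v\le a}v\Pr(W>v)\ge\tfrac16\big(a\wedge\mathrm{rev}(W)\big).$$

*Proof.* Let $y=\Pr(W>a)$. If $y>1/2$, take $v=a$. Otherwise,
$$\mathbb E[W\mathbf 1(W>3a)]\le\sum_i\mathbb E[w_i]\Pr(W-w_i>a)\le y\,\mathbb EW .$$
So $\mathbb EW\le3a+\mathbb EW/2$, which gives $\mathbb EW\le6a$. It follows that $v\Pr(W>v)\le6ay$ for $v>3a$. For $a\le v\le3a$, the same quantity is at most $3ay$. □

For $q\ge0$, let $N(q)=\max_{p\in\mathcal K}\langle q,p\rangle$. Put $\delta_i=L_i-1$ and $\hat\pi(A)=Q[\pi\prod_{i\in A}\delta_i]$.

**Lemma A.4.** *For every policy and all vectors $q^1,\dots,q^k\ge0$,*
$$\sum_{i_1,\dots,i_k\text{ distinct}}q^1_{i_1}\cdots q^k_{i_k}\,\big|\hat\pi(\{i_1,\dots,i_k\})\big|\le3^k\sqrt{k!}\,\prod_{j=1}^kN(q^j).$$

*Proof.* Norms are taken under $Q$. We first show that for any $q\ge0$ we can write $q_i\delta_i=g_i+h_i$, where $g_i,h_i$ are mean-zero functions of $x_i$ and
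$$\sum_i\|g_i\|_2^2\le N(q)^2,\qquad\sum_i\|h_i\|_1\le2N(q). \tag{4}$$
If $N(q)=0$, using $\phi_i=\operatorname{sign}\delta_i$ on one coordinate at a time shows that every $q_i\delta_i$ vanishes. Otherwise let $Z_i=q_i\delta_i/N(q)$, and let $\phi_i$ be $Z_i$ truncated to $[-1,1]$. Set
$$m=\sum_iQ[\phi_iZ_i]=\sum_iQ[Z_i^2\wedge|Z_i|]\ \ge\ \sum_iQ\phi_i^2 .$$
If $m>1$, the functions $\phi_i/\sqrt m$ are admissible and give $\langle q,p\rangle=\sqrt m\,N(q)$, a contradiction. So $m\le1$. Splitting $q_i\delta_i$ according to whether $|Z_i|\le1$, and centering both parts, gives (4).

Apply this splitting to each $q^j$ and expand the product into $2^k$ patterns. Consider a pattern with $l$ factors of type $g$, say the first $l$. Fix $i_{l+1},\dots,i_k$ and the values of those coordinates, and let $\pi'$ be the resulting function of the other coordinates. For suitable signs,
$$\sum_{i_1,\dots,i_l}\Big|Q\Big[\pi'\prod_{j\le l}g^j_{i_j}\Big]\Big|\le\Big\|\sum_{i_1,\dots,i_l}\pm\prod_{j\le l}g^j_{i_j}\Big\|_2\le\sqrt{l!}\,\prod_{j\le l}N(q^j).$$
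The first step uses $|\pi'|\le1$. The second uses (4) and Cauchy–Schwarz: products over different index sets are orthogonal, and each set arises from $l!$ tuples.

Integrating against $\prod_{j>l}|h^j_{i_j}|$ and summing over the remaining indices multiplies the bound by at most $\prod_{j>l}2N(q^j)$. Finally, $\sum_l\binom kl2^{k-l}\sqrt{l!}\le3^k\sqrt{k!}$. □

## B. Proofs

Since $L_i$ is non-increasing, there is a coupling with $X_i^P\le X_i^Q$, where $X_i^P\sim P_i$ and $X_i^Q\sim Q_i$. We use it independently across coordinates.

### B.1. Proofs for Section 4

**Proof of Lemma 4.2.** Making feature $i$ honest raises $\phi_i$ by a nonnegative amount with mean $p_i$. This gives $0\le\partial_ir\le p_i/12$.

Suppose $p(T)\le1$ and $i\notin T$. Under $M_T$, the sum $Z=\sum_{j\ne i}(\phi_j-Q_j\phi_j)$ is a centered variable of variance at most 1 plus a nonnegative variable of mean $p(T)$. So $\mathbb E|Z|\le2$, and $\Pr(|Z|\le4)\ge1/2$. On that event no clipping occurs, whatever $x_i$ is. Therefore $\partial_ir(T)\ge p_i/24$. Adding features one at a time gives $r(T)\ge(1\wedge p(T))/24$ for all $T$.

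Finally, $T^*\supseteq H=\{i:C_i>p_i\}$, and $1\wedge p(H)\ge1-\prod_{i\in H}(1-p_i/2)$. With $z=\sum_ip_i\Pr(C_i>p_i)$, we get $J\ge(1-e^{-z/2})/24\ge(1\wedge z)/72$. □

**Proof of Lemma 4.3.** Expression (3) is affine in each of $\pi_1$ and $\pi_2$, and it lies in $[0,1]$ whenever they do. So it is a cross-check.

Let $\beta=v/192$, let $r_1$ be the price function of $\pi_1$, and let $\ell(T)=(M_T\pi_2-P\pi_2)/\tau'$. Monotonicity of $\pi_2$ gives $\ell(T)\in[0,1]$. By independence of the two blocks,
$$r(T)=\big(1-\ell(T)\big)\beta+\ell(T)\,\frac{\tau'}4r_1(T).$$
Thus $r([d])=\beta$, and Lemma 4.2 gives $192\,r(T)\ge v\wedge\tau p(T\cap I)\ge0$.

Suppose $\sum_{i\in I}C_i\wedge\tau p_i>v$. Any $T$ with $r(T)<\beta$ then satisfies
$$r(T)+C(T^c)\ge\frac{\tau p(T\cap I)+C(I\setminus T)}{192}>\beta ,$$
so it is worse than full honesty. Hence $r(T^*)\ge\beta$ on this event. □

### B.2. Proofs for Section 5

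**Proof of Theorem 5.1.**

*Lower bound.* Lemma 4.2 gives a scorecard with $J\ge(1\wedge\mathrm{Sep})/72$.

Let $k$ be the least index such that features $1,\dots,k$ have total variation distance at least $\tau/2$. By subadditivity, so do features $k,\dots,d$. Hence Lemma 4.3 applies to both $I_1=\{i<k\}$ and $I_2=\{i>k\}$.

Fix $p\in\mathcal K$ and put $W_j=\sum_{i\in I_j}C_i\wedge\tau p_i$. By Lemma 4.3 and Lemma A.3 with $a=\tau$, there are cross-checks with $J\gtrsim\tau\wedge\mathrm{rev}(W_j)$, for $j=1,2$. A union bound gives
$$\mathrm{rev}(W(\tau p))\le3\big[\mathrm{rev}(W_1)+\mathrm{rev}(W_2)+\mathrm{rev}(C_k\wedge\tau p_k)\big].$$
The last term in brackets is at most $\mathrm{Sep}$. Choosing $p$ nearly optimal for $\mathrm{Bun}$, one of our three policies has $J\gtrsim\tau\wedge(\mathrm{Sep}+\mathrm{Bun})$.

*Upper bound.* Since $J^*\le\tau$, it suffices to show $J(\pi)\lesssim\mathrm{Sep}+\mathrm{Bun}$ for every $\pi$. For $a\ge1$ we have $C_i\wedge p_i\le a\,(C_i\wedge(p_i/a))$. As $\mathcal K$ is closed downward, this yields
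$$\sum_ip_i\Pr(C_i>p_i)\le\sum_i\mathrm{rev}(C_i\wedge p_i)\le a\,\mathrm{Sep}\qquad(p\in a\mathcal K), \tag{5}$$
$$\mathrm{rev}(W(p))\le a\,\mathrm{Bun}\qquad(p\in a\tau\mathcal K). \tag{6}$$
Expanding $dM_T/dQ=\prod_{i\in T}(1+\delta_i)$ gives
$$r(T)=-\sum_{\emptyset\ne A\subseteq T}\hat\pi(A). \tag{7}$$

*Step 1: a first-order bound.* Let $p^*$ maximize $\mathbb EW(p)$ over $\mathcal K$. The gradient at $p^*$ is $q_i=\Pr(C_i>p_i^*)$, so optimality over the convex set $\mathcal K$ gives
$$N(q)=\langle q,p^*\rangle\le\mathrm{Sep}.$$
Let $H=\{i:C_i>p_i^*\}$. If $N(q)\le1$, then (7) and Lemma A.4 give
$$\mathbb E\,r(H)\le\sum_{k\ge1}\frac{3^kN(q)^k}{\sqrt{k!}}\lesssim N(q).$$
If $N(q)>1$, the same conclusion follows from $r\le1$. Lemma A.2 with $F=\emptyset$, together with (5), now shows
$$J^*\lesssim\mathrm{Sep}+\mathrm{rev}(W(p^*)). \tag{8}$$

Let $\eta=N(\mathbf 1)$. Lemma 4.2 with $T=[d]$ gives $1\wedge\eta\le24\tau$. If $\eta\ge1$, then $p^*\in24\tau\mathcal K$, and (6) finishes the proof.

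*Step 2: a second-order bound.* Suppose $\eta<1$, so that $\eta\le24\tau$. Define
$$b_i=r(\{i\}),\qquad e_i=\sum_{\emptyset\ne A\subseteq[d]\setminus\{i\}}|\hat\pi(A\cup\{i\})| .$$
By (7), $|\partial_ir(T)-b_i|\le e_i$ for every $T\not\ni i$. For any $q\ge0$, Lemma A.4 applied to $(q,\mathbf 1,\dots,\mathbf 1)$ gives
$$\langle q,|b|\rangle\le3N(q),\qquad\langle q,e\rangle\le N(q)\sum_{k\ge1}\frac{3^{k+1}\sqrt{(k+1)!}}{k!}\,\eta^k\le a\tau N(q),$$
where $a\ge1$ is universal. Since $\mathcal K$ is compact, convex and closed downward, the separating hyperplane theorem yields $|b|\in3\mathcal K$ and $e\in a\tau\mathcal K$.

Let $F=\{i:b_i\ge2e_i\}$. Set $p_i=b_i/2$ on $F$ and $p_i=e_i$ elsewhere. Then $p\in(a+2)\mathcal K$. Every marginal price of feature $i$ is at most $3p_i$, and is at least $p_i$ when $i\in F$.

Apply Lemma A.2 with this $p$ and $F$. Its first term is at most $3\sum_ip_i\Pr(C_i>p_i)$, so its first two terms are $\lesssim\mathrm{Sep}$ by (5). Its last term is at most $6\,\mathrm{rev}(W(e))\le6a\,\mathrm{Bun}$ by (6). □

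**Proof of Theorem 5.2.**

*Part 1.* We may assume $J^{\rm sc}<1/100$. Then $\mathrm{Sep}\le72J^{\rm sc}$ by Lemma 4.2. Also $\mathrm{Sep}>0$, because $\tau>0$ and costs are almost surely positive. Thm. A.1 and (5) give $\mathrm{rev}(W(p^*))\le(3+\log d)\,\mathrm{Sep}$. So (8) implies $J^*\lesssim J^{\rm sc}\log(2d)$.

Next let $\lambda=100J^{\rm sc}\in(0,1)$, and consider the scorecard $\lambda\pi_{p^*}$. Suppose $W(\lambda p^*)>24\lambda$. By Lemma 4.2, any $T$ with $r(T)<\lambda/24$ has $r(T)\ge\lambda p^*(T)/24$. Therefore
$$r(T)+C(T^c)\ge W(\lambda p^*)/24>\lambda\ge r([d]),$$
and $T$ is not a best response. It follows that
$$J^{\rm sc}\ge\frac\lambda{24}\Pr\big(W(\lambda p^*)>24\lambda\big).$$
This probability is thus below $1/2$, and Lemma A.3 gives $\mathbb EW(\lambda p^*)\le144\lambda$. Consequently,
$$\mathrm{rev}(W(p^*))\le\mathbb EW(p^*)=\mathbb EW(\lambda p^*)+\int_\lambda^1\sum_ip_i^*\Pr(C_i>zp_i^*)\,dz\le144\lambda+\mathrm{Sep}\log\frac1\lambda .$$
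By (8), $J^*\lesssim J^{\rm sc}\log(1/J^{\rm sc})$. In particular $J^*\lesssim\sqrt{J^{\rm sc}}$, so $\log(1/J^{\rm sc})\lesssim\log(2/J^*)$. This proves Part 1.

*Part 2.* Take the first example of Sec. 8, where $\tau\asymp d^{-1/2}$. The admissible functions $\phi_i=-\operatorname{sign}(x_i)/\sqrt d$ give $p_i\asymp d^{-3/2}$, so $\tau p_i\asymp d^{-2}$. For $z\ge d^{-3}$,
$$\mathbb E[C_i\wedge z]=d^{-3}\big(1+\log(d^3z)\big),\qquad\mathbb E[(C_i\wedge z)^2]\le2d^{-3}z .$$
Thus $W(\tau p)$ has mean $\asymp d^{-2}\log d$ and variance $\lesssim d^{-4}$. Chebyshev's inequality and Thm. 5.1 give $J^*\gtrsim d^{-2}\log d$. Together with $J^*\le\tau$, this shows $\log(2/J^*)\asymp\log d$.

Now let $\pi$ be monotone. For later use, let the costs be $\rho C$ with $\rho\ge1$. Integrating over coordinate $i$, define $\chi_i=\int\pi\,d(Q_i-P_i)$. Then $\chi_i\in[0,1]$ by monotonicity, and $\partial_ir(T)=M_T\chi_i$. Put $b_i=Q\chi_i$.

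Under both $M_T$ and $Q$, the variable $\log(dM_T/dQ)$ is Gaussian with variance at most $1/d$ and mean at most $1/(2d)$ in absolute value. So for large $d$, the density lies in $[1/2,2]$ outside an event of probability at most $d^{-3}$ under either law. Hence
$$\tfrac12(b_i-d^{-3})\le\partial_ir(T)\le2b_i+d^{-3}.$$
Since $C_i\ge d^{-3}$, membership $i\in T^*$ forces $b_i\le3\rho C_i$. Therefore
$$J(\pi)\le\sum_i\big[2b_i\Pr(3\rho C_i\ge b_i)+d^{-3}\big]\le7\rho\,d^{-2}. \tag{9}$$
Taking $\rho=1$ completes the proof. □

**Proof of Proposition 5.3.** Take the second example of Sec. 8, and let $H=\{i:C_i>1\}$. Features in $H$ are never imitated, and $\Pr(H=\emptyset)\le1/d$. Consider the scorecard that accepts when all $x_i>-\mu/2$. Since $e^{-\mu^2/8}=d^{-2}$, it has $t\ge1-1/d$ and $f\le1/d+d^{-2}$.

If $\pi$ depends only on $\langle w,x\rangle$ with $\|w\|_2=1$, then $r(H)\le\mu|w(H)|$, by the total variation bound for a Gaussian shift. By (1),
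$$J(\pi)\le\mathbb E[r(H)+C(H^c)]\le\mu\,\frac{\log d}{d}\,\|w\|_1+\frac1d\lesssim\frac{\log^{3/2}d}{\sqrt d}.$$
Here $\gamma(x)$ is a function of $\sum_ix_i$, so policies based on it are covered. □

### B.3. Proofs for Section 6

**Proof of Corollary 6.1.** In each group, let $\pi$ be the cross-check of Thm. 5.1, with prices $r$, and let $\lambda=\min(z,1-z)$. For any $m\in[0,1]$, the policy $z+\lambda(\pi-m)$ is a cross-check with prices $\lambda r$. Its best response $T_\lambda$ does not depend on $m$, so neither does $\mathcal P^{\mathcal C}$. Choosing $m=\mathcal P^{\mathcal C}\pi$ makes the constrained rate equal to $z$.

Optimality of $T^*$ and of $T_\lambda$ gives
$$\lambda\big[r(T_\lambda)-r(T^*)\big]\le C\big((T^*)^c\big)-C(T_\lambda^c)\le r(T_\lambda)-r(T^*).$$
As $\lambda<1$, all three quantities are nonnegative. So spending does not increase, and the new value of $J$ is at least $\lambda J(\pi)$. □

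**Proof of Lemma 6.2.** We have
$$\Delta_i(q_i)=Q_i[(1-L_i)(\psi_i-1)]. \tag{10}$$
The integrand is nonnegative, continuous and non-decreasing in $q_i$, and it is integrable for $q_i<1$. By monotone and dominated convergence, $\Delta_i:[0,1]\to[0,\infty]$ is continuous and non-decreasing.

Hence $q_i-\Pr(\kappa C_i>\Delta_i(q_i))$ is continuous and strictly increasing. It equals $-1$ at 0 and is nonnegative at 1. Its unique root is positive, which forces $\Delta_i<\infty$ there. □

**Proof of Theorem 6.3.** Let $\pi$ have rates $(t,f)$. If $t=0$, take $\theta=\infty$. Otherwise, by continuity, choose a finite $\theta$ with $Q\pi^\theta=t\wedge(1-\epsilon)$. Let $T'$ be the best response to $\pi^\theta$ under costs $\rho C$, and note that $\rho=6\kappa/\epsilon$. Define
$$H=\{i:\kappa C_i>\Delta_i\},\qquad\Gamma=\mathbb E\,C(H^c),\qquad\Lambda=\prod_i\psi_i .$$
Since $\Pr(i\in H)=q_i$, the mixture $\overline M=\mathbb E\,M_H$ has density $\Lambda^{-2}$ with respect to $Q$.

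*Case 1: $\Gamma\le\epsilon$.* Against $\pi$, an individual could keep exactly $H$ honest. Hence
$$f\ge\overline M\pi-\Gamma\ge\overline M\pi-\epsilon .$$

Next we bound the marginal prices of $\pi^\theta$. Let $\psi^P\le\psi^Q$ be the coupled values of $\psi_i$. Using $1\wedge z\le2(1-e^{-z})$ for $z\ge0$,
$$\partial_ir(T)\le\frac1\epsilon\,\mathbb E\Big[1\wedge\log\frac{\psi^Q}{\psi^P}\Big]\le\frac2\epsilon\,\mathbb E\Big[1-\frac{\psi^P}{\psi^Q}\Big]\le\frac2\epsilon\Big(2\Delta_i+Q_i(\psi_i<\tfrac12)\Big).$$
Where $\psi_i<1/2$ we have $L_i>4$, so the integrand of (10) exceeds 1. Thus $Q_i(\psi_i<1/2)\le\Delta_i$ and $\partial_ir\le6\Delta_i/\epsilon$. For $i\in H$ this is less than $\rho C_i$. So $T'\supseteq H$, and monotonicity gives $f'\le\overline M\pi^\theta$.

Where $\pi^\theta>\pi$ we have $\Lambda>e^\theta$, and where $\pi^\theta<\pi$ we have $\Lambda<e^{\theta+\epsilon}$. Since $Q\pi^\theta\le Q\pi$,
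$$\overline M(\pi^\theta-\pi)_+\le e^{-2\theta}Q(\pi^\theta-\pi)_+\le e^{-2\theta}Q(\pi-\pi^\theta)_+\le e^{2\epsilon}\,\overline M(\pi-\pi^\theta)_+ .$$
It follows that $\overline M\pi^\theta-\overline M\pi\le1-e^{-2\epsilon}\le2\epsilon$. Combining the three bounds gives $f'\le f+3\epsilon$.

*Case 2: $\Gamma>\epsilon$.* No individual spends more than 1 on manipulation, so $\kappa C((T')^c)\le\kappa/\rho\le1/2$. Hence $\prod_{i\notin T'}(1-\kappa C_i)\ge1/2$. Jensen's inequality gives $Q_i\psi_i\ge1$, so $(1-\kappa C_i)Q_i\psi_i\le Q_i\psi_i-\kappa C_i$. Therefore
$$M_{T'}\Lambda=\prod_{i\in T'}P_i\psi_i\prod_{i\notin T'}Q_i\psi_i\le2\prod_i\max\{P_i\psi_i,\ Q_i\psi_i-\kappa C_i\}.$$
The factors on the right are independent and positive. With $\Gamma_i=\mathbb E[C_i\mathbf 1(i\notin H)]$, the $i$-th has mean
$$q_iP_i\psi_i+(1-q_i)Q_i\psi_i-\kappa\Gamma_i=Q_i\sqrt{1-q_i+q_iL_i}-\kappa\Gamma_i\le e^{-\kappa\Gamma_i}.$$
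Since $\pi^\theta\le e^{-\theta}\Lambda$, we get $f'\le2e^{-\theta}e^{-\kappa\Gamma}\le2e^{-\theta}\epsilon^2$. On the other hand, $Q\Lambda^{-2}=1$, so Markov's inequality gives
$$\epsilon\le1-Q\pi^\theta\le Q(\Lambda<e^{\theta+\epsilon})\le e^{2\theta+2\epsilon}.$$
Thus $f'\le2e^\epsilon\epsilon^{3/2}\le3\epsilon$.

In both cases $t'$ depends only on $t$, so `EqOpt` is preserved, and the utility bound follows from (2).

For the converse, take the first example of Sec. 8 with $d=\lfloor\epsilon^{-1/2}\rfloor$ and $\epsilon$ small. The guarantee would give monotone policies a value of at least $J^*-4\epsilon$ under costs $\rho C$, where $J^*\gtrsim d^{-2}\log d$. By (9), this requires $\rho\gtrsim\log(1/\epsilon)$. □
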